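# Accurate polyhedral outer bounds for entropy functions have doubly exponential size

Claude

*Autonomous unpublished manuscript*

*Abstract*— The method of extension bounds a set of entropy functions by adding auxiliary random variables, imposing linear constraints and projecting back. We prove a limit on this method that does not depend on the extension theorems used. Any projection of a polyhedral cone that contains the entropy functions of $n$ variables, and approximates their closure to within $n^{-6}$ times the total entropy, needs $2^{2^{\Omega(n)}}$ inequalities before projection. This is optimal up to the constant in the top exponent. With Shannon's inequalities and finitely many further types of inequality, this accuracy therefore requires $2^{\Omega(n)}$ auxiliary variables.

## I. INTRODUCTION

Outer bounds for network capacity regions are commonly computed by linear programming. The sources and link messages are treated as random variables, and the set of their possible entropy functions is replaced by a polyhedral cone that contains it.

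Chan [1] gave a general recipe for such cones. One extends an entropy function of $n$ variables to one of $m$ variables that satisfies known linear equations, applies known inequalities to the extension, and projects back. He obtained extensions from conditionally independent copies, from sums of subgroups and from source coding theorems, and he suggested that further coding theorems would tighten the bounds. We ask how large $m$ must be when any extension theorem, known or not, may be used.

Exact descriptions are known to be out of reach. The closure of the set of entropy functions is not polyhedral for $n\ge4$ [3], and membership in it is undecidable [4]. Recent work shows that it is not semialgebraic in general [5] and that linear rank cones need not be polyhedral [6]; see also [7] on linear images of these cones. One particular rule, adjoining common information, is incomplete for linear and abelian entropy functions [8], [9]. These statements do not determine the cost of a good approximation. For a fixed number of variables, accuracy $\varepsilon$ takes only polynomially many inequalities in $1/\varepsilon$.

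We show that accuracy $n^{-6}$ takes doubly exponentially many inequalities in $n$, which is about what direct enumeration uses. We assume only that the bound contains the entropy functions of binary vector spaces. The conclusion is that a small bound contains a function far from *every* entropy function, and hence from those of all finite groups, abelian or not. We know of no earlier lower bound of this kind for the entropy region. The main step is to show that arbitrary random variables, with no algebraic structure, must obey a long linear-algebra argument with only a constant loss per step.

Section II states the theorem and the tools that we quote. Section III constructs a family of linear entropy functions. Section IV proves inequalities for all entropy functions near the affine hull of this family and deduces the theorem. One algebraic construction is deferred to the Appendix.

## II. ENTROPY FUNCTIONS AND OUTER BOUNDS

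Put $\mathsf N=\{1,\dots,n\}$, and let $\mathcal F_n$ be the space of real functions on the nonempty subsets of $\mathsf N$. Distances are measured in the maximum norm, and logarithms are to base 2. The closure $\overline\Gamma_n^*$ of the set of entropy functions is a convex cone, whose members are called *almost entropic*. It is the closed convex cone generated by the group characterizable functions [2].

We call an entropy function *binary linear* if it comes from linear functions of a uniform vector over $\mathbb F_2$. For an almost entropic function we use the usual symbols $H$ and $I$, and refer to elements of the ground set as variables.

**Definition 1.** *A cone $\mathcal P\subseteq\mathcal F_n$ has size at most $r$ if it is a linear image of the solution set of $r$ homogeneous linear inequalities and any number of homogeneous linear equations. It is $\varepsilon$-accurate if every $\mathbf h\in\mathcal P$ with $\mathbf h(\mathsf N)=1$ lies within distance $\varepsilon$ of $\overline\Gamma_n^*$.*

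The polyhedral bounds of [1, Proposition 8] have this form. The equations supplied by extension theorems are not counted in the size.

**Theorem 1.** *There are constants $c,n_0>0$ with the following property. Let $\varepsilon>0$ and $\mu=\min\{n,\varepsilon^{-1/6}\}\ge n_0$. Then no $\varepsilon$-accurate cone of size at most $2^{2^{c\mu}}$ contains all binary linear functions in $\mathcal F_n$.*

*Conversely, for all $n$ and $\varepsilon>0$, some $\varepsilon$-accurate cone of size at most $(1+2/\varepsilon)^{2^n}+2^{n+1}$ contains $\overline\Gamma_n^*$.*

We quote three known results. The first part of Lemma 1 is the adhesive extension of [1, Theorem 5], which goes back to [10]. The second is the Ahlswede–Körner lemma [11]. Both are stated for almost entropic functions in [12, Proposition 3.13].

**Lemma 1** (Extensions). *Let $A,B$ be sets of variables of an almost entropic function.*

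1) *There is an almost entropic extension by any number of copies of $A$ that are conditionally independent given $B$. Each copy has the same joint entropies with the variables of $B$ as $A$ does.*
2) *There is an almost entropic extension by a variable $Z$ with $H(Z|A)=0$ and $H(A'|Z)=H(A'|B)$ for all $A'\subseteq A$.*

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Lemma 2** (Factorization [13], [14, Theorem 1]). *Let $Q$ be a linear image of a polyhedron defined by $r$ inequalities and any number of equations. If $q_i\in Q$ and the affine functions $f_j$ are nonnegative on $Q$, then $(f_j(q_i))_{i,j}$ has nonnegative rank at most $r+1$.*

For $f\ge0$ on $\{0,1\}^{\mathsf U}$, let $\deg f$ be its degree as a real multilinear polynomial. Let $\deg_+f$ be the least $K$ such that $f$ is a sum of nonnegative functions, each depending on at most $K$ coordinates. For $x,y\in\{0,1\}^b$, put $x\star y=x_1+y_1+\sum_ix_iy_i \bmod 2$. For $\xi,\eta\in(\{0,1\}^b)^{\mathsf U}$, put $\xi\star\eta=(\xi_u\star\eta_u)_{u\in\mathsf U}$.

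**Lemma 3** (Lifting [15, Theorem 1.7]). *There are constants $c_1,C_1>0$ such that, if $f\ge0$ has mean 1 and $b\ge C_1\log|\mathsf U|$, the matrix $(f(\xi\star\eta))_{\xi,\eta}$ has nonnegative rank at least*
$$2^{c_1b\,(\deg_+(f+1/|\mathsf U|)-8\deg f)}.$$

## III. DERIVATIONS AND LINEAR GROUP CHARACTERIZATIONS

### A. Derivations with hidden bits

Fix a finite field $\mathbb F$ of characteristic 2, a set $\mathsf V$ of unknowns called *wires*, and *hidden bits* $z=(z_u)_{u\in\mathsf U}$.

**Definition 2.** *A form is a nonzero $\mathbb F$-linear combination of wires, or an expression $w+z_uv$ with distinct wires $w,v$. A derivation of width $\kappa$ is a list of forms, each involving at most $\kappa$ wires. Every entry is either an axiom or a step, and each step has at most $\kappa$ earlier entries as premises.*

*A step is sound at $z$ if, after $z$ is substituted, it lies in the span of its premises. The number of steps that are not sound at $z$ is denoted by $\nu(z)$.*

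**Proposition 1.** *There is an absolute constant $\kappa$ such that the following holds for all large $d=2^{2^j}$. Over the field of order $4d$ there is a derivation of width $\kappa$ and length $M=O(d\log^{4.9}d)$, with $d\le|\mathsf U|\le M$, such that:*

1) *Every wire occurs as an entry, and there are at most $|\mathsf V|-d/2$ axioms.*
2) *There is a linear functional $\tilde{\mathbb E}$ on real functions of $z$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\nu=0$. It is nonnegative on every nonnegative function of at most $K=\Omega(d/\log d)$ bits.*

The proof is in the Appendix. By the first property, the entries span a space of dimension $|\mathsf V|$. Only axioms and unsound steps can increase the span, so
$$\nu(z)\ge d/2\qquad\text{for every }z.\tag{1}$$
The second property says that local reasoning about $z$ cannot detect even one unsound step.

### B. Storing a table in few random variables

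We will store the whole derivation in $O(\log d)$ random variables. The construction adapts the amortization over all truth tables of Applebaum and Arkis [16], with masking along a branching program in the style of Kilian [17].

Let $\mathsf R$ be a finite set, and let $\mathcal T$ be the set of all tables $\gamma:\{0,1\}^k\to\mathbb F^{\mathsf R}$. Let $R=(R_i)_{i\in\mathsf R}$ consist of independent uniform elements of $\mathbb F^{\mathcal T}$. We measure entropy in units of $H(R_i)$.

**Lemma 4.** *For each $f\in\mathcal T$ there are $2k$ variables $Y_{j,e}$, where $1\le j\le k$ and $e\in\{0,1\}$, with the following properties.*

1) *They are linear functions of $R$ and of an independent uniform mask of entropy $3k(|\mathsf R|+1)$.*
2) *For each address $a\in\{0,1\}^k$, the tuple $X_a=(Y_{j,a_j})_j$ and the pair $(\sum_if(a)_iR_i,\ J_a)$ determine each other. Here $J_a$ is independent of $R$, and $(J_a,R)$ determines the mask.*

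**Proof:** A *state* is an array $(x_\gamma,r_\gamma)_{\gamma\in\mathcal T}$ with $x_\gamma\in\mathbb F^{\mathsf R}$ and $r_\gamma\in\mathbb F$. Define three kinds of linear map on states.

- $S_j$ moves the entry at $\gamma$ to the table obtained from $\gamma$ by flipping the $j$th bit of its argument.
- $B$ adds $\langle\gamma(0),x_\gamma\rangle$ to $r_\gamma$.
- $Q$ moves the entry at $\gamma$ to $\gamma+f$.

Put $S^a=\prod_jS_j^{a_j}$, and apply $S^a,B,S^a,Q,S^a,B$ in this order. The second component of the entry that started at $\gamma$ increases by
$$\langle\gamma(a),x_\gamma\rangle+\langle\gamma(a)+f(a),x_\gamma\rangle=\langle f(a),x_\gamma\rangle.$$
Thus, from the state $s_0=(R,0)$, the final second components are a known permutation of the coordinates of $\sum_if(a)_iR_i$.

Absorb $B$ and $Q$ into adjacent factors, and write the whole map as $T_{3k}\cdots T_1$. The factor $T_i$ depends on $a$ only through the bit $a_j$ with $j\equiv i\pmod k$.

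The mask consists of independent uniform states $s_1,\dots,s_{3k}$. Let $Y_{j,e}$ contain the three messages $s_i+T_is_{i-1}$ with $i\equiv j$, computed for $a_j=e$, and also the second components of $s_{3k}$. Let $J_a$ be the list of the $3k$ messages in $X_a$. Given $R$, this list is in bijection with the mask, so it is uniform. Finally, $s_{3k}$ equals $T_{3k}\cdots T_1s_0$ plus a linear function of $J_a$. ∎

### C. A family of linear entropy functions

Take the derivation of Proposition 1, and put $b=\lceil C_1\log|\mathsf U|\rceil$. Let $\mathsf R$ consist of three disjoint *banks*, each of $\kappa(\kappa+1)$ elements.

An address encodes a triple $(\varphi,\iota,y)$. Here $\varphi$ is an entry of the derivation, $\iota$ is an injection of its wires into $\mathsf R$, and $y\in\{0,1\}^b$. This takes $k=O(\log d)$ bits.

For $\xi\in(\{0,1\}^b)^{\mathsf U}$ define a table $f_\xi$ as follows. Its value at $(\varphi,\iota,y)$ is the coefficient vector of $\varphi$, with wires renamed by $\iota$ and with the hidden bit $z_u$, if there is one, set to $\xi_u\star y$. Unused addresses have value zero.

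Consider these variables:

- the $R_i$ and all sums $R_i+R_j$;
- one more independent uniform $W\in\mathbb F^{\mathcal T}$ and all sums $W+R_i$;
- $\kappa+3$ instances of Lemma 4 for $f_\xi$, with independent masks, which we call *slots* $0,\dots,\kappa+2$.

There are at most $C_0\log d$ of them, for an absolute constant $C_0$. Add constants to obtain $n$ variables, and let $\mathbf h_\xi$ be their entropy function in our units. It is a positive multiple of a binary linear function. The total entropy
$$\Lambda=\mathbf h_\xi(\mathsf N)=O(\log d)$$
is that of $R$, $W$ and the masks, so it does not depend on $\xi$. Let $\mathcal A$ be the affine hull of all the $\mathbf h_\xi$.

Now fix $\eta\in(\{0,1\}^b)^{\mathsf U}$. Write $X^t(\varphi,\iota)$ for the set of variables in slot $t$ selected by the address $(\varphi,\iota,\eta_u)$, where $z_u$ is the hidden bit of $\varphi$. If $\varphi$ has none, use $y=0$. This subset of $\mathsf N$ does not depend on $\xi$.

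For every step $\varphi_0$ with premises $\varphi_1,\dots,\varphi_r$, fix an injection $\iota$ of all their wires into the third bank. Let $R_\iota$ be the variables $R_i$ indexed by its image. Put $X_i=X^i(\varphi_i,\iota)$, restricting $\iota$ as needed. Define the linear functional
$$\Phi_\eta=\sum_{\text{steps}}I(R_\iota;X_0\,|\,X_1,\dots,X_r)$$
on $\mathcal F_n$. By Lemma 4, each summand evaluated at $\mathbf h_\xi$ is 0 if the step is sound at $\xi\star\eta$, and 1 otherwise. Hence
$$\Phi_\eta(\mathbf h_\xi)=\nu(\xi\star\eta).\tag{2}$$

## IV. BOUNDING THE SIZE OF OUTER BOUNDS

### A. From linear forms to arbitrary random variables

The next result extends the dimension count (1) to all entropy functions near $\mathcal A$. We create a variable for each wire by copying, and a variable for each form by extracting common information. The extraction follows the Ingleton–Main argument as given in [12], and is related to Yashfe's use of Desargues' theorem [4]. Every form is extracted directly from the copies, so errors do not compound along the derivation.

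**Theorem 2.** *Suppose that $\mathbf g\in\overline\Gamma_n^*$ lies within distance $\delta$ of $\mathcal A$. Then, for every $\eta$,*
$$\Phi_\eta(\mathbf g)\ge d/2-O(M\delta),$$
*with an absolute implied constant.*

**Proof:** The symbols $\approx$ and $\lesssim$ allow an error $O(\delta)$, and $A\prec B$ means $H(A|B)\approx0$. Any identity with boundedly many entropy terms that holds for all $\mathbf h_\xi$ holds for $\mathbf g$ up to $O(\delta)$. We call these *base identities*. We also use the Shannon inequality
$$H(Z|C)\le H(Z|A,C)+H(Z|B,C)+I(A;B|C).\tag{3}$$

*Step 1: variables for the wires.* Let $\mathsf B$ consist of all variables except $W$ and the $W+R_i$. By Lemma 1, adjoin for each wire $v$ a copy $(W_v,(D_{v,i})_i)$ of $(W,(W+R_i)_i)$, with the copies conditionally independent given $\mathsf B$. The sums here are only names of variables, since $\mathbf g$ need not be linear. Base identities give the following facts.

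- $H(W_v|\mathsf B)\approx H(W_v)\approx H(D_{v,i})\approx1$.
- In each of the triples $(W_v,R_i,D_{v,i})$ and $(D_{v,i},D_{v,j},R_i+R_j)$, any two members determine the third in the sense of $\prec$.

Let $\iota$ inject a set $\sigma$ of wires into a bank. Put $W_\sigma=(W_v)_{v\in\sigma}$ and $D_\iota=(D_{v,\iota(v)})_{v\in\sigma}$. Conditional independence gives $H(W_\sigma|\mathsf B)\approx|\sigma|$. Therefore $H(D_\iota|\mathsf B)\approx|\sigma|$ and $H(W_\sigma,D_\iota)\approx H(W_\sigma,R_\iota)\approx2|\sigma|$. Since $H(W_\sigma)$ and $H(D_\iota)$ are both $\lesssim|\sigma|$, we obtain
$$I(W_\sigma;\mathsf B)\approx I(D_\iota;\mathsf B)\approx I(W_\sigma;D_\iota)\approx0.\tag{4}$$
In particular, conditioning on either $W_\sigma$ or $D_\iota$ changes an entropy of variables in $\mathsf B$ by only $O(\delta)$.

*Step 2: variables for the forms.* Let $\varphi$ be an entry with wire set $\sigma$. A *view* of $\varphi$ is a pair $P=(X,D_\iota)$, where $X=X^t(\varphi,\iota)$ and $\iota$ maps $\sigma$ into one bank. By (4),
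$$I(W_\sigma;P)\approx I(W_\sigma;X|D_\iota)\approx I(R_\iota;X)\approx1.\tag{5}$$
The last relation is a base identity, because a form is nonzero for every $z$.

Let $P'=(X',D_{\iota'})$ be a view that uses a different slot and a different bank. Put $E=(R_{\iota(v)}+R_{\iota'(v)})_{v\in\sigma}$, a subset of $\mathsf B$. Given $W_\sigma$, we may replace $D_\iota,D_{\iota'}$ by $R_\iota,R_{\iota'}$. Given $D_{\iota'}$, we may replace $W_\sigma$ by $R_{\iota'}$ and $D_\iota$ by $E$. Dropping the conditioning by (4), we get
$$I(P;P'|W_\sigma)\approx I(X,R_\iota;X',R_{\iota'})\approx0,\tag{6}$$
$$I(W_\sigma;P|P')\approx I(R_{\iota'};X,E\,|\,X')\approx0.\tag{7}$$
The final relations are base identities. For (6), the two banks and the two masks are independent under $\mathbf h_\xi$. For (7), $\varphi(R_\iota)=\varphi(R_{\iota'})+\varphi(E)$ under $\mathbf h_\xi$, and $E$ is independent of $R_{\iota'}$.

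Fix a view $P_1$ in bank 1 and slot $\kappa+1$, and a view $P_2$ in bank 2 and slot $\kappa+2$. Apply the second part of Lemma 1 with $A=(W_\sigma,P_1)$ and $B=P_2$. The new variable $Z_\varphi$ satisfies
$$\begin{aligned}H(Z_\varphi)&=I(W_\sigma,P_1;P_2),\\ H(Z_\varphi|W_\sigma)&=I(P_1;P_2|W_\sigma),\\ H(Z_\varphi|P_1)&=I(W_\sigma;P_2|P_1).\end{aligned}$$
By (5)–(7) these are approximately $1$, $0$ and $0$. For any view $P$ in bank 3 and in one of the slots $0,\dots,\kappa$, apply (3) with $A=W_\sigma$, $B=P_1$, $C=P$, and use (7). Altogether,
$$H(Z_\varphi)\approx1,\qquad Z_\varphi\prec W_\sigma,\qquad Z_\varphi\prec P.\tag{8}$$
Adjoin such a variable for every entry. Later extensions do not change earlier entropies.

*Step 3: one step of the derivation.* Take a step $\varphi_0$ with premises $\varphi_1,\dots,\varphi_r$, and use $\iota$ and $X_i$ from the definition of $\Phi_\eta$. Write
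$$Z_i=Z_{\varphi_i},\quad Z_*=(Z_1,\dots,Z_r),\quad X_*=(X_1,\dots,X_r),\quad D=D_\iota.$$
By (8), $Z_i\prec(X_i,D)$ and $Z_i\prec(R_\iota,D)$. By (4) and (8), $I(Z_0,Z_*;D)\approx0$. Hence
$$H(Z_0|Z_*)\approx H(Z_0|Z_*,D)\lesssim H(Z_0|X_*,D)+I(R_\iota;X_*|Z_*,D).$$
By (3) and (4), the first term on the right is $\lesssim I(R_\iota;X_0|X_*)$.

For the second term, note that
$$H(X_i|Z_i,D)\approx H(X_i|D)-H(Z_i|D)\approx H(X_i)-1,$$
and that $H(X_*|R_\iota,Z_*,D)\approx H(X_*|R_\iota)$. Therefore
$$I(R_\iota;X_*|Z_*,D)\lesssim\sum_{i=1}^r\big(H(X_i)-1\big)-H(X_*|R_\iota)\approx0.$$
The last relation is a base identity, since under $\mathbf h_\xi$ both parts equal the entropy of $r$ masks. We have proved
$$H(Z_0|Z_*)\lesssim I(R_\iota;X_0|X_*).\tag{9}$$

*Step 4: counting.* For the entry $\varphi=v$, (8) and $H(W_v)\approx1$ give $W_v\prec Z_\varphi$. Also $|\mathsf V|\le M$. Conditional independence, the chain rule along the derivation, (8) and (9) now give
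$$\begin{aligned}|\mathsf V|-O(M\delta)&\le H(W_v:v\in\mathsf V)\\&\le H(\text{all }Z_\varphi)+O(M\delta)\\&\le(|\mathsf V|-d/2)+\Phi_\eta(\mathbf g)+O(M\delta).\qquad∎\end{aligned}$$

### B. Proof of Theorem 1

Choose the largest $d=2^{2^j}$ with $C_0\log d\le\mu$. Then $\log d>\mu/(2C_0)$. Let $\mathcal P$ be an $\varepsilon$-accurate cone of size $r$ that contains all binary linear functions.

Every $\mathbf h\in\mathcal P\cap\mathcal A$ has $\mathbf h(\mathsf N)=\Lambda$. It therefore lies within
$$\delta=\varepsilon\Lambda=O(\log^{-5}d)$$
of some $\mathbf g\in\overline\Gamma_n^*$. We have $|\Phi_\eta(\mathbf h)-\Phi_\eta(\mathbf g)|\le4M\delta$ and $M\delta=o(d)$. For large $n_0$, Theorem 2 thus gives $\Phi_\eta\ge d/4$ on $\mathcal P\cap\mathcal A$.

Intersecting with $\mathcal A$ adds only equations, and every $\mathbf h_\xi$ lies in the intersection. By (2) and Lemma 2, the matrix
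$$\big(\nu(\xi\star\eta)-d/4\big)_{\xi,\eta}$$
has nonnegative rank at most $r+1$.

By (1), the function $\nu-d/4$ is positive, and its mean is at most $M$. Divide it by its mean to obtain $f$. Soundness of a step depends on at most $\kappa+1$ bits, so $\deg f\le\kappa+1$. For large $d$,
$$\tilde{\mathbb E}\big(f+1/|\mathsf U|\big)\le-\frac d{4M}+\frac1d<0.$$
Hence $\deg_+(f+1/|\mathsf U|)>K$. Lemma 3 gives $r+1\ge2^{\Omega(bK)}=2^{\Omega(d)}$, which proves the lower bound.

For the converse, let $Q=\{\mathbf g\in\overline\Gamma_n^*:\mathbf g(\mathsf N)=1\}$, a compact convex subset of the unit cube. By the usual volume bound, the $\ell_1$ unit sphere of $\mathcal F_n$ has an $\varepsilon$-net, in the $\ell_1$ norm, with at most $(1+2/\varepsilon)^{2^n}$ points. Define $\mathcal P$ by the inequalities $0\le\mathbf h(\alpha)\le\mathbf h(\mathsf N)$ and
$$\langle a,\mathbf h\rangle\le\mathbf h(\mathsf N)\max_{\mathbf g\in Q}\langle a,\mathbf g\rangle\qquad\text{for all }a\text{ in the net}.$$
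This cone contains $\overline\Gamma_n^*$. Suppose that $\mathbf h\in\mathcal P$ has $\mathbf h(\mathsf N)=1$ and lies farther than $\varepsilon$ from $Q$. Then some $\ell_1$ unit vector $a$ has $\langle a,\mathbf h-\mathbf g\rangle>\varepsilon$ for all $\mathbf g\in Q$. A nearest net point $a'$ has $\langle a',\mathbf h-\mathbf g\rangle>0$ for all $\mathbf g\in Q$, a contradiction. ∎

### C. Consequences for bounding by extension

On $m$ variables, the Shannon inequalities and all instances of a fixed finite list of other inequalities number $2^{O(m)}$. So Theorem 1 forces $m=2^{\Omega(n)}$ at accuracy $n^{-6}$, whatever valid equations are imposed on the extension.

In practice the extension is chosen to suit the inequality being proved. For a finite collection of rules, this freedom does not remove the barrier. By a *rule* we mean an operation that is specified by a bounded number of subsets of the current variables, adds at least one variable, and imposes homogeneous linear equations. The extensions in [1] are of this kind.

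**Corollary 1.** *Fix finitely many rules and finitely many types of linear inequality. Consider all bounds obtained from them by extension and projection that contain the binary linear functions. There is $c'>0$ such that, for all large $n$, there are*

1) *an inequality $\langle a,\mathbf g\rangle\ge0$ with $\|a\|_1=1$, valid for all entropy functions of $n$ variables, and*
2) *a function $\mathbf h$ with $\mathbf h(\mathsf N)=1$ and $\langle a,\mathbf h\rangle<-n^{-6}$,*

*such that $\mathbf h$ belongs to every one of these bounds that uses at most $2^{c'n}$ variables.*

**Proof:** With at most $m$ variables there are $2^{O(m^2)}$ sequences of rules, each giving a bound of size $2^{O(m)}$. Sizes are subadditive under intersection. For $m=2^{c'n}$ and small $c'$, Theorem 1 shows that the intersection is not $n^{-6}$-accurate. Take a witness $\mathbf h$ and separate it from the closed convex cone $\overline\Gamma_n^*$. ∎

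Smaller bounds can have a much larger error. A polymatroid with $\mathbf h(i)\le1$ for all $i$ is trivially within distance $n$ of the zero function, and the next result comes close to this.

**Corollary 2.** *Fix $0<\tau<1$ and let $n$ be large. Every cone of size at most $2^{2^{n^{\tau/9}}}$ that contains the binary linear functions contains an $\mathbf h$, with $\mathbf h(i)\le1$ for all $i$, at distance more than $n^{1-\tau}$ from $\overline\Gamma_n^*$.*

**Proof:** Put $n'=\lfloor n^{\tau/8}\rfloor$ and $t=\lfloor n/n'\rfloor$. Split $\mathsf N$ into $n'$ blocks of at least $t$ elements. Add the $n$ inequalities $t\,\mathbf h(i)\le\mathbf h(\mathsf N)$, and project by merging each block into one variable.

The resulting cone contains every binary linear function of $n'$ variables, as one sees by taking $t$ independent copies. By Theorem 1 it is not $(n')^{-6}$-accurate. Lift a witness and scale it so that $\mathbf h(\mathsf N)=t$. Merging preserves almost entropic functions and does not increase distances. So the distance from $\mathbf h$ to $\overline\Gamma_n^*$ exceeds $t(n')^{-6}\ge n^{1-\tau}$. ∎

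## V. CONCLUSION

The least size of an $n^{-6}$-accurate polyhedral outer bound for the entropy functions of $n$ variables is $2^{2^{\Theta(n)}}$. New coding theorems may yield new inequalities, but they cannot make such a bound small. The obstruction is one of size: Theorem 2 is itself proved by the method of extension, with $2^{O(n)}$ auxiliary variables.

Our results concern approximation of the whole region. They do not show that the capacity bound of a particular network is loose. We also leave open whether doubly exponential size is needed at constant accuracy.

## APPENDIX: PROOF OF PROPOSITION 1

The hidden bits will claim to encode a polynomial of degree less than $d$ that equals 1 on a quarter of $\mathbb F$ and 0 elsewhere. The derivation refutes this claim through the rank of a syndrome matrix, as in decoding by error-locating pairs [18]. To keep it short, we use the bivariate recursion of Ben-Sasson and Sudan [19] and an additive fast Fourier transform in the style of Cantor [20].

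Let $|\mathbb F|=4d=2^\ell$. Fix bases $(\beta_i)$ and $(\beta_i^*)$ of $\mathbb F$ over $\mathbb F_2$ that are dual for the trace. Hidden bits are indexed by vectors $u\in\mathbb F^d$, and $\mathsf U$ is the set of indices that occur. All forms and steps below have bounded width, and zero forms are omitted.

### A. Circuits

A *gate* creates a new wire $w$ and one axiom. The axiom is either $w=av+a'v'$ with $a,a'\in\mathbb F$, or a *switch* $w=z_uv$. Gates therefore preserve the number of wires minus the number of axioms. A *circuit* $C$ is a sequence of gates with designated inputs and outputs, and $|C|$ is its number of wires.

In this subsection and the next, every step is either sound for all $z$, or is sound whenever one equation of the form
$$z_u+z_{u'}+z_{u+u'}=0\tag{10}$$
holds. Two circuits are *equivalent at cost $t$* if, when they are attached to the same inputs, their corresponding outputs can be derived equal using at most $t$ gates and steps in all. We need three facts.

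**(i) Linearity.** Suppose three copies of $C$ have inputs related by $v''=av+a'v'$. The same relation follows for all their wires, with one step per gate. Each step uses three gate equations and at most two earlier relations, and is sound for all $z$.

In the same way, equal inputs give equal outputs and zero inputs give zero outputs. Consequently equivalences can be chained, and parallel subcircuits can be replaced by equivalent ones. The costs add, with an overhead linear in the circuit sizes.

**(ii) Interchange.** Let $C,C'$ have no switches. Applying $C$ to the columns of an array and then $C'$ to the rows is equivalent to the opposite order, at cost $O(|C||C'|)$.

To see this, first apply $C$ to all columns. This gives a row for every wire of $C$. Attach $C'$ to each such row. By (i), for each wire of $C'$ the resulting column satisfies the gate equations of $C$. Another use of (i) identifies the output columns with those computed in the opposite order.

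**(iii) Hidden multipliers.** Let $A(u)$ be the circuit $y\mapsto\sum_i\beta_i^*z_{\beta_iu}\,y$, of size $O(\ell)$. For $c\in\mathbb F$ we can derive
$$A(u+cu')y=A(u)y+cA(u')y\tag{11}$$
at cost $O(\ell^2)$.

Put $\gamma_{ij}=\operatorname{Tr}(c\beta_i\beta_j^*)$, so that $c\beta_i=\sum_j\gamma_{ij}\beta_j$ and $c\beta_j^*=\sum_i\gamma_{ij}\beta_i^*$. Form the array
$$t_{i0}=\beta_i^*z_{\beta_iu}\,y,\qquad t_{ij}=\beta_i^*\gamma_{ij}z_{\beta_ju'}\,y\quad(1\le j\le\ell).$$
We derive that the running sum of row $i$ through column $j$ equals $\beta_i^*z_{u_{ij}}y$, where
$$u_{ij}=\beta_iu+\sum_{1\le j'\le j}\gamma_{ij'}\beta_{j'}u'.$$
Each term costs $O(1)$ gates and steps, by (10). So the row sums add up to the left side of (11).

In column $j\ge1$, each running sum is a scalar multiple of the wire $z_{\beta_ju'}y$, and the final scalar is $c\beta_j^*$. So the column sums add up to the right side of (11). Now apply (ii) to the two summations.

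### B. Changing the evaluation points

Let $L$ be an additive subgroup of $\mathbb F$ of order $m=2^{2^i}\le d$, and let $T$ be a union of at most three cosets of $L$. We define switch-free circuits $E_{L,T}:\mathbb F^m\to\mathbb F^T$ and $E^*_{L,T}:\mathbb F^T\to\mathbb F^m$.

For $m=2$, put
$$E_{L,T}(c_0,c_1)=(c_0+xc_1)_{x\in T},\qquad E_{L,T}^*(y)=\Big(\sum_xy_x,\ \sum_xxy_x\Big).$$

For $m=s^2$, fix a subgroup $L_1\le L$ of order $s$, depending only on $L$. The polynomial $p(X)=\prod_{a\in L_1}(X+a)$ is additive, with kernel $L_1$. For $y\in p(T)$, the fibre $T_y=p^{-1}(y)$ is a coset of $L_1$ contained in $T$.

The circuit $E_{L,T}$ arranges its inputs in an $s\times s$ array, applies $E_{p(L),p(T)}$ to each column, and then applies $E_{L_1,T_y}$ to row $y$. The circuit $E_{L,T}^*$ applies the starred circuits in the reverse order. By induction, both have size $O(|T|\log m)$.

Given weights $w:T\to\mathbb F$ and a polynomial $\pi$ of degree less than $m$ with coefficients in $\mathbb F^d$, define
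$$C(L,T,w,\pi)=E^*_{L,T}\circ\operatorname{diag}_{x\in T}\big(w(x)A(\pi(x))\big)\circ E_{L,T}.$$
This circuit has size $O(m\ell)$.

**Lemma 5.** *Let $T$ be one coset of $L$, and let $T'$ be a union of three cosets. Suppose that*
$$\sum_{x\in T}w(x)\psi(x)=\sum_{x\in T'}w'(x)\psi(x)$$
*for every $\psi\in\mathbb F[X]$ of degree at most $3m-3$. Then $C(L,T,w,\pi)$ and $C(L,T',w',\pi)$ are equivalent at cost $t(m)=O(7^im\ell^2)$.*

**Proof:** First let $m=2$ and $\pi=u+Xu'$. By (11) and (i), we derive at cost $O(\ell^2)$ that output $e\in\{0,1\}$ of the first circuit equals
$$\sum_{x\in T}w(x)x^e\Big(A(u)c_0+x\big(A(u)c_1+A(u')c_0\big)+x^2A(u')c_1\Big).$$
This is a combination of four wires whose coefficients are moments of $w$ of degree at most 3. The second circuit gives the same combination.

Now let $m=s^2$. Repeated division by $p$ gives $\pi(X)=\hat\pi(X,p(X))$, where $\hat\pi$ has degree less than $s$ in each variable. Fix a union $T_0$ of three cosets of $L_1$. Choose $3s-2$ of its points, and let $q_x$ be their Lagrange polynomials, of degree $3s-3$. Put $q_x=0$ at the other two points. Define
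$$\tilde w(x,y)=\sum_{a\in T_y}w(a)q_x(a)\qquad(x\in T_0,\ y\in p(T)).$$

Between its two column stages, $C(L,T,w,\pi)$ applies $C(L_1,T_y,w,\hat\pi(\cdot,y))$ to row $y$. By interpolation and induction, we may replace this row circuit by
$$C\big(L_1,T_0,\tilde w(\cdot,y),\hat\pi(\cdot,y)\big).$$

All rows now use the same circuits $E_{L_1,T_0}$ and $E^*_{L_1,T_0}$. Two uses of (ii) move these outside the column stages. Between them, column $x\in T_0$ is processed by
$$C\big(p(L),p(T),\tilde w(x,\cdot),\hat\pi(x,\cdot)\big).$$
Transform the circuit for $(T',w')$ in the same way.

If $\deg\psi\le3s-3$, then
$$\sum_y\tilde w(x,y)\psi(y)=\sum_{a\in T}w(a)q_x(a)\psi(p(a)).$$
The polynomial $q_x\cdot(\psi\circ p)$ has degree at most $(3s-3)(s+1)=3m-3$. So this sum is the same for $w$ and $w'$, and the corresponding column circuits are equivalent by induction.

We used $s+3s$ row equivalences and $3s$ column equivalences. Thus $t(s^2)\le7s\,t(s)+O(s^2\ell^2)$, which gives the stated cost. ∎

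### C. The derivation

Take $L$ of order $d$, and let $\theta:\mathbb F\to\{0,1\}$ be its indicator function. Put $\lambda(X)=(1,X,\dots,X^{d-1})$. Let $\Omega\subseteq\mathbb F$ be a set of at most $d/2$ points, to be chosen below.

Start with $d$ input wires. Attach $C(L,L,1,\lambda)$ and $C(L,\mathbb F\setminus L,1,\lambda)$. Since $\sum_{x\in\mathbb F}x^e=0$ for $0\le e\le4d-2$, Lemma 5 derives that their outputs agree.

For each $x\in\mathbb F$, one of the two circuits applies $A(\lambda(x))$ to a wire $y_x$. We add the equation
$$A(\lambda(x))y_x=\theta(x)y_x.\tag{12}$$
For $x\in\Omega$ it is an extra axiom. For $x\notin\Omega$ we derive it term by term, using $\theta(x)=\sum_i\beta_i^*\operatorname{Tr}(\beta_i\theta(x))$. This takes $O(\ell)$ steps, each sound for all $z$ or whenever one equation
$$z_{\beta_i\lambda(x)}=\operatorname{Tr}(\beta_i\theta(x))\qquad(x\notin\Omega)\tag{13}$$
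holds.

By (12) and (i), the outputs of the second circuit are zero. Hence so are those of the first. For a single coset, $E_{L,L}$ and $E^*_{L,L}$ consist of layers of invertible $2\times2$ blocks. Working backwards through these blocks and through (12), we derive that the $d$ inputs are zero. One further step per gate derives that every wire is zero.

The number of wires exceeds the number of axioms by $d-|\Omega|\ge d/2$. Since $7^j=(\log d)^{\log7}$ and $2+\log7<4.9$, the length is $M=O(d\log^{4.9}d)$. The set $\mathsf U$ does not depend on $\Omega$. It contains the $4d$ vectors $\beta_1\lambda(x)$ and has at most $M$ elements. This proves the first property.

### D. The functional

We adapt the standard construction for parity equations [21], [22].

Any $d$ of the vectors $\lambda(x)$ are linearly independent. Hence a vector has at most one expression $\sum_xc_x\lambda(x)$ with at most $d/2$ nonzero coefficients. When it has one, call $\{x:c_x\ne0\}$ its *support*.

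Put each $x\in\mathbb F$ into $\Omega$ independently with probability $1/16$. By Markov's inequality, $|\Omega|>d/2$ with probability at most $1/2$. Consider the following condition.

$(*)$ If a sum of at most $K$ elements of $\mathsf U$ has a support of more than $d/4$ points, then this support meets $\Omega$.

It fails with probability at most $(|\mathsf U|+1)^K(15/16)^{d/4}$, which is less than $1/2$ for a suitable $K=\Omega(d/\log d)$. Fix a set $\Omega$ of at most $d/2$ points that satisfies $(*)$.

Call $u=\sum_xc_x\lambda(x)$ *known* if it has a support of at most $d/4$ points that avoids $\Omega$. Its *value* is $\operatorname{val}(u)=\operatorname{Tr}\sum_xc_x\theta(x)$. For $J\subseteq\mathsf U$, write $u_J=\sum_{u\in J}u$ and $\chi_J=(-1)^{\sum_{u\in J}z_u}$. Define
$$\tilde{\mathbb E}\chi_J=\begin{cases}(-1)^{\operatorname{val}(u_J)}&\text{if }u_J\text{ is known},\\0&\text{otherwise,}\end{cases}$$
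and extend linearly. Then $\tilde{\mathbb E}1=1$.

Fix $J_0\subseteq\mathsf U$ with $|J_0|\le K$. Suppose that $J,J'\subseteq J_0$ have known sums. Then $u_{J\triangle J'}=u_J+u_{J'}$ has a support of at most $d/2$ points that avoids $\Omega$. By $(*)$ it is known, and by uniqueness its value is the sum of the two values.

The subsets of $J_0$ with known sums thus form a binary vector space on which the value is linear. The corresponding equations $\sum_{u\in J}z_u=\operatorname{val}(u_J)$ define a nonempty affine subspace of $\{0,1\}^{J_0}$. On functions of these bits, $\tilde{\mathbb E}$ is the average over this subspace, because the two functionals agree on every $\chi_J$ with $J\subseteq J_0$. This proves nonnegativity.

Finally, let $J_0$ be the set of bits of one step. The subspace satisfies the equation (10) or (13) attached to that step, if there is one. Indeed, $0$ is known with value 0, and for $x\notin\Omega$ the vector $\beta_i\lambda(x)$ is known with value $\operatorname{Tr}(\beta_i\theta(x))$. The step is therefore sound throughout the subspace. Summing over the steps gives $\tilde{\mathbb E}\nu=0$. ∎
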